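# On the connected components of the optimal solution set in interval linear programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The set of all optimal solutions of an interval linear program is known to be connected when the coefficient matrix is fixed. In this paper, we ask what remains of this property when only a few entries of the matrix are intervals. For one such entry, with arbitrary intervals in the objective and the right-hand side, we prove that the optimal set has at most five connected components, whatever the size of the program. The sharp bounds for the three usual forms of constraints are 4, 5 and 3, and testing connectedness is NP-complete. With two interval entries in the matrix, the number of components can be exponential, and testing connectedness becomes PSPACE-complete for equation-constrained programs with non-negative variables. In all three forms, it is PSPACE-complete for programs with only three interval coefficients altogether. We also show that two interval coefficients suffice to make testing boundedness of the optimal set co-NP-hard.

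**Keywords** Interval linear programming · Optimal solution set · Connectedness · Computational complexity

## 1 Introduction

An interval linear program is a family of linear programs whose coefficients vary independently within given bounds. Its optimal solution set consists of all points that are optimal for at least one member of the family. Connectedness of this set matters for algorithms that explore it by moving from one solution to a nearby one, since they only see the component in which they start.

Garajová and Hladík [6, Theorem 5] proved that the optimal set is connected if intervals occur only in the objective and the right-hand side. They also gave a program whose optimal set has three components [6, Example 2]. That program has just one interval entry in its matrix. This suggests a question that does not seem to have been asked: *how badly can a given number of uncertain matrix entries disconnect the optimal set, and how hard is it to tell whether they do?*

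Table 1 summarizes our answer. With one uncertain entry, the number of components is bounded by an absolute constant. With two, the optimal set of an equation-constrained program can reproduce the components of any exponentially large graph described by a circuit.

**Table 1** Programs with at most $k$ uncertain matrix entries. The types (I)–(III) are defined in Sect. 2, and the first row is due to [6]

| $k$ | Largest number of components, types (I) / (II) / (III) | Connectedness, type (I) | Connectedness, types (II), (III) |
|---|---|---|---|
| 0 | 1 / 1 / 1 | always holds | always holds |
| 1 | 4 / 5 / 3 | NP-complete | NP-complete |
| 2 | at least exponential | PSPACE-complete | NP-hard, in PSPACE |
| $\ge 3$ | at least exponential | PSPACE-complete | PSPACE-complete |

Earlier hardness results for the optimal set concern its boundedness and interval hull [6], its non-emptiness [5] and membership of a given point [14]. They establish NP- or co-NP-hardness, with no bound on the number of interval coefficients. In parametric programming, continuity under changes of the matrix was studied by Wets [18] and recently by Istace et al. [11]. Boveroux et al. [3] proved NP-completeness results for the extreme optimal values of a program whose matrix depends on one scalar parameter. Such a parameter may enter many entries at once, whereas an interval coefficient occurs only once. Connectedness is known to be PSPACE-complete for semilinear sets given by circuits [4], but there the input can express Boolean combinations of constraints directly.

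Our reductions borrow several known ideas. Gärtner et al. [8] showed that all vertices of the Klee–Minty cube [12] can appear in a planar projection. Encoding a Boolean vector in one real number is used, for example, in [13, 17], and formulas are represented by grid graphs in [1].

Section 2 fixes the notation and recalls the case of a fixed matrix. In Sect. 3 we bound the number of components, and in Sect. 4 we study the complexity of testing connectedness. Section 5 states the remaining questions.

## 2 Interval linear programming

Let an interval matrix $\mathbf A\in\mathbb{IR}^{m\times n}$ and interval vectors $\mathbf b\in\mathbb{IR}^m$, $\mathbf c\in\mathbb{IR}^n$ be given. An *interval linear program* (ILP) is the family of problems of minimizing $c^Tx$ subject to constraints of one of the types

$$\text{(I)}\ \ Ax=b,\ x\ge0,\qquad \text{(II)}\ \ Ax\le b,\qquad \text{(III)}\ \ Ax\le b,\ x\ge 0,$$

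where $A\in\mathbf A$, $b\in\mathbf b$, $c\in\mathbf c$. Each member is a *scenario*, and the *optimal solution set* $\mathcal S$ is the union of the optimal sets of all scenarios. The types must be distinguished, since the usual transformations between them duplicate coefficients [7].

A coefficient is *uncertain* if its interval is not a single point, and *exact* otherwise. The empty set is regarded as connected. In complexity statements, the data are rational and encoded in binary.

All three types can be written as $x\in X$, $Ax-b\in Y$, where $X$ is $\mathbb R^n$ or $\mathbb R^n_+$ and $Y$ is $\{0\}$ or $-\mathbb R^m_+$. The dual constraints are $y\in Y^*$, $c-A^Ty\in X^*$, with the star denoting the dual cone. Feasible solutions $x,y$ are optimal if and only if each of the pairs $(x_j,(c-A^Ty)_j)$ and $((Ax-b)_i,y_i)$ contains a zero. A *pattern* is a choice of one vanishing member in each pair.

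The following lemma is essentially [6, Theorem 5]. We include a proof that covers the generality needed later.

**Lemma 1** *Let $A$ be fixed and let $(b,c)$ range over a convex polyhedron. Then the union of the optimal sets is connected, for each type of constraints.*

**Proof** The pairs $(b,c)$ admitting an optimum are those for which both the primal and the dual are feasible, so they form a convex set $W$. For each pattern, the quadruples $(x,y,b,c)$ satisfying the optimality conditions with this pattern form a convex polyhedron.

Suppose the union splits into two disjoint non-empty relatively closed parts. The optimal set of each scenario and the $x$-projection of each of these polyhedra are convex, so each lies in a single part. Grouping the $(b,c)$-projections of the polyhedra accordingly splits $W$ into two disjoint non-empty closed sets, which is impossible. □

A *circuit function* is a function $\theta$ built by sums and minima from affine functions that are non-negative on the feasible region. It is concave and non-negative there. A constraint $z\le\theta(x)$ can be written linearly: introduce a non-negative variable for each gate, and bound it from above by the sum of its arguments or by each of them, respectively.

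To bring a program into one of the three types, we will add gate variables, add slack variables to exact constraints and split free variables with exact coefficients. This replaces the polyhedron given by the exact constraints with a polyhedron that maps linearly onto it, and it replaces $\mathcal S$ with its preimage. If $\mathcal S$ is a finite union of closed convex polyhedra, their preimages are closed convex polyhedra that intersect in the same way. The number of components is then unchanged.

## 3 Components of the optimal solution set

*Problem formulation:* Given $k$, determine the largest number of components of $\mathcal S$ over all programs with $k$ uncertain entries in $\mathbf A$. The vectors $\mathbf b$ and $\mathbf c$ are unrestricted.

We begin with two examples for $k=1$. The absolute values and maxima in them abbreviate exact linear inequalities.

**Example 1** Consider the program of type (II) with $t\in[-3,3]$ given by

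$$\text{minimize } z\quad\text{subject to}\quad |p|\le q\le tp,\quad z\ge\max\{0,\ 1+2|p|-q,\ 2-q\}.$$

For $|t|<1$, we have $p=q=0$ and the optimal value is $2$. For $1\le|t|\le2$, the optimal value is $2-|t|/2\in[1,\frac32]$, attained at $|p|=\frac12$. For $|t|>2$, it is $0$. In the last two cases, every optimal solution has $tp\ge q\ge 2-z\ge\frac12$, so $p$ has the sign of $t$ and $|p|\ge\frac16$.

The value of $z$ and the sign of $p$ thus separate $\mathcal S$ into five non-empty sets at positive mutual distances. Taking $t\in[0,3]$ and $p,q,z\ge0$ gives a program of type (III) with three such sets.

**Example 2** Consider the program with $t\in[-3,3]$ given by

$$\text{minimize } z\quad\text{subject to}\quad q=tp,\quad |q|\le 2p,\quad z\ge\max\{0,\ 1+|q|-p,\ 2-2p\}.$$

The optimal value is $0$ for $|t|<1$ and $2$ for $|t|>2$. For $1\le|t|\le2$, it is $2|t|/(1+|t|)\in[1,\frac43]$. In this case $p\ge\frac13$, so $q$ has the sign of $t$ and $|q|\ge\frac13$. Hence there are at least four components. Adding slack variables and splitting $q$ yields a program of type (I) whose optimal set maps linearly onto this one, and so it also has at least four components.

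### 3.1 One uncertain entry

We will show that these examples are extremal. Write the matrix as $A_0+te_1e_1^T$ with $t\in\mathbf t$, and let $\mathcal S_t$ be the union of the optimal sets over all $b\in\mathbf b$, $c\in\mathbf c$ for a given $t$. Each $\mathcal S_t$ is connected by Lemma 1. Define the convex polyhedra

$$\begin{aligned}
\mathcal P&=\{(x,b,q): b\in\mathbf b,\ x\in X,\ A_0x+qe_1-b\in Y\},\\
\mathcal D&=\{(y,c,r): c\in\mathbf c,\ y\in Y^*,\ c-A_0^Ty-re_1\in X^*\}.
\end{aligned}$$

Primal and dual feasibility in the scenario $(t,b,c)$ mean $(x,b,tx_1)\in\mathcal P$ and $(y,c,ty_1)\in\mathcal D$. For arbitrary points of $\mathcal P$ and $\mathcal D$, we have

$$c^Tx\ \ge\ y^TA_0x+rx_1\ \ge\ b^Ty+rx_1-qy_1. \tag{1}$$

Further, put

$$F_\pm=\{q/x_1:(x,b,q)\in\mathcal P,\ \pm x_1>0\},\qquad D_\pm=\{r/y_1:(y,c,r)\in\mathcal D,\ \pm y_1>0\}.$$

These four sets are continuous images of convex sets. They are therefore intervals, possibly empty, unbounded or not closed.

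**Lemma 2** *The interval $\mathbf t$ can be partitioned into at most five intervals, called cells, on each of which membership in $F_+,F_-,D_+,D_-$ is constant. For type (III), three cells suffice.*

**Proof** Each finite end of a non-empty interval determines a *cut*: a partition of $\mathbb R$ into two half-lines that separates the interval from the points beyond that end. We claim that $F_+$ and $F_-$ together determine at most two cuts. This is clear if one of them is empty.

Otherwise, consider the projection of $\mathcal P$ onto the $(x_1,q)$-plane. If it contains a point $(0,q)$ with $q\neq0$, then approaching this point along segments from both sides shows that both intervals are unbounded. Each then gives at most one cut. If there is no such point, every segment in the projection from $x_1>0$ to $x_1<0$ passes through the origin. Then $F_+=F_-$ is a single point, which gives two cuts.

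The same argument applies to $D_+$ and $D_-$. We obtain at most four cuts, and hence at most five cells.

For type (III), we have $F_-=D_+=\emptyset$. Moreover, $q$ and $r$ can be decreased without leaving $\mathcal P$ and $\mathcal D$. Each of $F_+$ and $D_-$ is therefore empty or unbounded, and there are at most two cuts. □

The primal problem is feasible for some $b\in\mathbf b$ if and only if $t\in F_+\cup F_-$ or $\mathcal P$ contains a point with $x_1=q=0$. The analogous statement holds for the dual. Consequently, the sets $\mathcal S_t$ within a cell are either all empty or all non-empty. The main step is to show that, within a cell, they cannot jump or escape to infinity.

**Lemma 3** *Let a sequence of values $t$ in a cell $C$ converge to $t_0\in C$ with $\mathcal S_{t_0}\ne\emptyset$. Then, along a subsequence, there are points of $\mathcal S_t$ converging to a point of $\mathcal S_{t_0}$.*

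**Proof** We may assume that $t=t_0+\varepsilon(t_1-t_0)$, where $t_1\in C\setminus\{t_0\}$ is fixed and $\varepsilon\to0^+$. All constants below are independent of $\varepsilon$. Let $x^0,y^0$ be primal and dual optimal solutions of a scenario $(t_0,b^0,c^0)$, with optimal value $f$.

*Step 1. There are $b^\varepsilon=b^0+O(\varepsilon)$ and $x^\varepsilon=x^0+O(\varepsilon)$ with $(x^\varepsilon,b^\varepsilon,tx^\varepsilon_1)\in\mathcal P$.*

If $x^0_1=0$, take $x^0$ and $b^0$. Otherwise, since $t_0$ and $t_1$ share a cell, there is a point $(x^1,b^1,t_1x^1_1)\in\mathcal P$ with $x_1^1$ of the same sign as $x^0_1$. Take its convex combination with $(x^0,b^0,t_0x^0_1)$, giving the new point the weight

$$\lambda=\frac{\varepsilon x_1^0}{\varepsilon x_1^0+(1-\varepsilon)x_1^1}=O(\varepsilon).$$

This combination satisfies $q-tx_1=(t_1-t_0)\big(\lambda(1-\varepsilon)x_1^1-(1-\lambda)\varepsilon x_1^0\big)=0$.

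*Step 2. There is $c^\varepsilon=c^0+O(\varepsilon)$ in $\mathbf c$ such that the scenario $(t,b^\varepsilon,c^\varepsilon)$ has an optimal solution with first coordinate $O(1)$.*

Suppose first that $y_1^0=0$, and take $c^\varepsilon=c^0$. By (1), the function

$$g(p,q,b)=\min\{(c^0)^Tx:(x,b,q)\in\mathcal P,\ x_1=p\}$$

is at least $b^Ty^0$. On its polyhedral domain, it is thus a maximum of finitely many affine functions. The convex piecewise linear function $\psi(p)=g(p,tp,b^\varepsilon)$ satisfies

$$f-O(\varepsilon)\le\min\psi\le\psi(x_1^\varepsilon)\le f+O(\varepsilon).$$

Its slopes belong to a fixed finite list of affine functions of $\varepsilon$. For small $\varepsilon$, every non-zero slope therefore has absolute value at least $\kappa\varepsilon$, with a constant $\kappa>0$. It follows that the minimizer of $\psi$ nearest to $x_1^\varepsilon$ lies at distance $O(1)$ from it.

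Suppose now that $y_1^0\ne0$. There is a point $(y^1,c^1,t_1y^1_1)\in\mathcal D$ with $y_1^1$ of the same sign as $y^0_1$. Let $(y(\mu),c(\mu),r(\mu))$ be its convex combination with $(y^0,c^0,t_0y^0_1)$, where the new point has weight $\mu$. Put

$$\rho(\mu)=r(\mu)-ty_1(\mu)=(t_1-t_0)\big(\mu(1-\varepsilon)y_1^1-(1-\mu)\varepsilon y_1^0\big),$$

and let $\mu$ range over $[0,\bar\mu]$ with $\bar\mu=2\varepsilon y_1^0/y_1^1$. At the two ends, we have

$$\rho(0)=-(t_1-t_0)y_1^0\,\varepsilon,\qquad \rho(\bar\mu)=(t_1-t_0)y_1^0\,\varepsilon+O(\varepsilon^2).$$

By (1), every $x$ that is feasible for $(t,b^\varepsilon)$ and has $c(\mu)^Tx\le c(\mu)^Tx^\varepsilon$ satisfies

$$\rho(\mu)\,x_1\le c(\mu)^Tx^\varepsilon-(b^\varepsilon)^Ty(\mu)=O(\varepsilon).$$

Hence there is a constant $L>|x_1^\varepsilon|$ such that all these $x$ have $x_1<L$ at one end of $[0,\bar\mu]$, and all have $x_1>-L$ at the other end.

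Add the constraint $|x_1|\le L$ to the scenarios $(t,b^\varepsilon,c(\mu))$. The restricted programs have optimal solutions, since $x^\varepsilon$ is feasible and (1) bounds the objective. By Lemma 1, the first coordinates of these solutions, taken over all $\mu\in[0,\bar\mu]$, form a subinterval of $[-L,L]$. It contains a point below $L$ and a point above $-L$, so it meets $(-L,L)$. For some $\mu$, the added constraint is therefore inactive at an optimal solution. By convexity, this solution remains optimal without the constraint, and we take $c^\varepsilon=c(\mu)$.

*Step 3. Passing to the limit.*

Fix $x_1$ at the value found in Step 2. The remaining linear program has a matrix independent of $\varepsilon$ and a bounded right-hand side. Its optimum is attained on a whole minimal face of the feasible polyhedron. This face is the solution set of a subsystem of equations, so it contains a point $\hat x^\varepsilon=O(1)$, and $\hat x^\varepsilon\in\mathcal S_t$.

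Along a subsequence, $\hat x^\varepsilon$ converges to a point $\hat x$ feasible for $(t_0,b^0)$. From $(c^\varepsilon)^T\hat x^\varepsilon\le(c^\varepsilon)^Tx^\varepsilon$ we get $(c^0)^T\hat x\le f$, so $\hat x\in\mathcal S_{t_0}$. □

**Theorem 1** *Let $\mathbf A$ have one uncertain entry and let $\mathbf b,\mathbf c$ be arbitrary. Then $\mathcal S$ has at most four components for type (I), at most five for type (II) and at most three for type (III). All three bounds are attained.*

**Proof** We first show that $\mathcal S_C=\bigcup_{t\in C}\mathcal S_t$ is connected for each cell $C$. Suppose it splits into disjoint non-empty relatively closed sets $U$ and $V$. Each $\mathcal S_t$ with $t\in C$ is non-empty and connected, so it lies in exactly one of them. By Lemma 3, the sets $\{t\in C:\mathcal S_t\subseteq U\}$ and $\{t\in C:\mathcal S_t\subseteq V\}$ are closed in $C$. This contradicts connectedness of $C$.

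Lemma 2 now gives the bounds for types (II) and (III). For type (I), we have $F_-=\emptyset$. If there are five cells, then $F_+$ determines two cuts, so the first and the last cell are disjoint from $F_+$. For $t$ in these two cells, the feasible set of a scenario is $\{x\ge0: x_1=0,\ A_0x=b\}$, which does not depend on $t$. The two cells thus give the same set $\mathcal S_C$, and there are at most four components.

Examples 1 and 2 show that the bounds are attained. □

### 3.2 Two uncertain entries

For $h>0$ and $u\in\mathbb R^N$, put $u_0=0$ and define the *slacks*

$$w_i=u_i-\tfrac13u_{i-1},\qquad \bar w_i=h-u_i-\tfrac13u_{i-1}\qquad(i=1,\dots,N).$$

For $h=1$, the inequalities $w,\bar w\ge0$ define the Klee–Minty cube $K$. For general $h$, they define $hK$. We will use the homogeneous functions

$$\alpha(h,u)=h+u_N,\qquad \beta(h,u)=h+2u_N+\sum_{i=1}^N9^{\,i-N}w_i,\qquad \varphi(h,u)=\sum_{i=1}^N\min(w_i,\bar w_i),$$

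and omit the argument $h$ when it equals one.

On $K$ we have $0\le u_i\le1$ and $w_i+\bar w_i\ge\frac13$. Its vertices $v^\xi$ are indexed by $\xi\in\{0,1\}^N$, with $w_i=0$ if $\xi_i=0$ and $\bar w_i=0$ if $\xi_i=1$. They are exactly the zeros of $\varphi$ on $K$. The next lemma is a variant of the projection found in [8].

**Lemma 4** *The numbers $s_\xi=\alpha(v^\xi)$ lie in $[1,2]$ and differ pairwise by at least $3^{1-N}$, and $\beta(v^\xi)=s_\xi^2$. Two vertices with consecutive values $s<s'$ span an edge of $K$. The function $\beta-(s+s')\alpha+ss'$ is non-negative on $K$ and vanishes exactly on this edge.*

**Proof** At a vertex, $u_i$ equals $u_{i-1}/3\in[0,\frac13]$ or $1-u_{i-1}/3\in[\frac23,1]$. The claims about the numbers $s_\xi$ follow by induction. For $h=1$, we have $w_i\bar w_i=w_i-u_i^2+u_{i-1}^2/9$, and a telescoping sum gives

$$\beta-\alpha^2=\sum_{i=1}^N9^{\,i-N}w_i\bar w_i.$$

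The right-hand side vanishes at the vertices. Therefore, $\beta-(s+s')\alpha+ss'$ takes the value $(s_\xi-s)(s_\xi-s')$ at $v^\xi$. It is zero at the two given vertices and positive at all others, which proves the rest. □

The edges from Lemma 4 form a path $\Gamma$ through all vertices of $K$. The position of $v^\xi$ on $\Gamma$ is the number $\pi_N$ given by the following recursion: $\pi_0=0$, and $\pi_i=\pi_{i-1}$ if $\xi_i=0$, while $\pi_i=2^i-1-\pi_{i-1}$ if $\xi_i=1$.

Any Boolean circuit in the bits $\xi_i$ can be turned into a circuit function of proportional size. Move the negations to the inputs, replace $\xi_i$ by $w_i$ and $\neg\xi_i$ by $\bar w_i$, and replace disjunctions by sums and conjunctions by minima. At $u=hv^\xi$, the resulting function is zero if the circuit rejects $\xi$, and at least $h/3$ if it accepts. The same applies to several copies of $K$.

**Lemma 5** *Let $\theta$ be a circuit function of the slacks of $u=(u^1,\dots,u^d)$ whose zero set $Z$ in $K^d$ is contained in $\Gamma^d$. Then the program*

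$$\begin{aligned}
\text{maximize }\ & z\\
\text{subject to }\ & h\ge1,\quad u\in hK^d,\quad 0\le z\le\theta(h,u),\\
&\alpha(h,u^j)\ge[1,2]\,h\quad(j=1,\dots,d),\\
&\textstyle\sum_j\beta(h,u^j)\le[d,4d]\,h
\end{aligned}\tag{2}$$

*has the optimal set $\{(h,u,0):h\ge1,\ u\in hZ\}$. The same holds if its $d+1$ uncertain inequalities are replaced by equations.*

**Proof** If a feasible point of a scenario has $\theta>0$, then scaling up $(h,u)$ shows that the scenario is unbounded. Every optimal solution therefore has $u\in hZ$ and $z=0$.

Conversely, let $\bar u\in Z$, and choose the scenario with the coefficients $\alpha(\bar u^j)$ and $\sum_j\beta(\bar u^j)$. Let $\ell_j$ be the function from Lemma 4 for an edge of $\Gamma$ containing $\bar u^j$. Each feasible point satisfies

$$0\le\sum_j\ell_j(u^j/h)\le\sum_j\ell_j(\bar u^j)=0.$$

Equality forces $u^j/h$ to lie on this edge and to have the same value of $\alpha$ as $\bar u^j$. Since $\alpha$ is injective on the edge, $u=h\bar u$. The feasible set is thus the ray $\{(h,h\bar u,0):h\ge1\}$, and all of its points are optimal. □

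Program (2) has $d+1$ uncertain coefficients, all in the column of $h$. Its variables are non-negative, so it can be written in type (II) or (III), and its version with equations can be written in type (I). The set $Z$ is a union of faces, being the zero set of a non-negative concave function. By Sect. 2, each of these versions has as many components as $Z$.

**Theorem 2** *For each type and each $N$, there is an ILP with $O(N)$ variables and constraints, exact vectors $b,c$ and two uncertain matrix entries whose optimal set has $2^N$ components.*

**Proof** Apply Lemma 5 with $d=1$ and $\theta=\varphi$. □

The same construction strengthens [6, Theorem 6] and the hardness of non-emptiness from [5].

**Corollary 1** *For each type, testing non-emptiness of $\mathcal S$ is NP-hard and testing its boundedness is co-NP-hard, even for programs with only two uncertain coefficients.*

**Proof** Given a Boolean formula, let $\zeta$ be the circuit function of its negation. Apply Lemma 5 with $d=1$ and $\theta=\varphi+\zeta$. The optimal set is empty if the formula is unsatisfiable, and it is unbounded otherwise. □

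## 4 Testing connectedness

We now turn to the problem of deciding whether the optimal set of a given program is connected.

### 4.1 One uncertain entry

**Theorem 3** *For each type, testing connectedness of $\mathcal S$ is NP-complete on programs with one uncertain matrix entry and arbitrary $\mathbf b,\mathbf c$.*

**Proof** We first prove membership in NP. The sets $F_\pm,D_\pm$ are ranges of linear-fractional functions. Their endpoints, and whether these are attained, can be found by linear programming. We can thus compute the cells and decide which sets $\mathcal S_C$ are non-empty in polynomial time.

A pattern $I$ determines faces $\mathcal P^I$ and $\mathcal D^I$ of $\mathcal P$ and $\mathcal D$. Fix a cell $C$, a pattern $I$ and the signs of $x_1$ and $y_1$, allowing zero. The values $t\in C$ for which $\mathcal D^I$ has a point with $r=ty_1$ and the given sign of $y_1$ form an interval $J$, which is again computable in polynomial time. Call the set

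$$\{x:\ (x,b,q)\in\mathcal P^I\text{ for some }b\text{ and some }q\in x_1J,\ \ x_1\text{ has the given sign}\}$$

a *piece* of $\mathcal S_C$. By complementary slackness, $\mathcal S_C$ is the union of its finitely many pieces. Each piece is a projection of the solution set of a polynomial-size system of weak and strict linear inequalities. If it is non-empty, its closure is obtained by making all inequalities weak.

Join two cells if a piece of one meets the closure of a piece of the other. Since each $\mathcal S_C$ is connected, $\mathcal S$ is connected if and only if this graph on the cells with $\mathcal S_C\neq\emptyset$ is connected. A spanning tree is certified by at most four pairs of pieces, and each pair can be checked by linear programming.

For hardness, take a formula in conjunctive normal form with $N$ variables. Represent its literals $\ell$ by $u_i$ or $1-u_i$, and put

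$$\theta(u)=\sum_i\min(u_i,1-u_i)+\sum_{\text{clauses }Q}\ \min_{\ell\in Q}\,(1-\ell(u)).$$

The zeros of $\theta$ in $[0,1]^N$ are exactly the satisfying assignments. Consider the program

$$\text{maximize } z\quad\text{subject to}\quad z\le[0,1]\,p,\quad p\ge0,\quad 0\le z\le\theta(u),\quad u_i=[0,1]\ \ (i=1,\dots,N).$$

For type (I), add slack variables. For the other types, replace each equation by two inequalities with independent right-hand sides.

If $u^*$ is a satisfying assignment, consider the point with $u=u^*$, $p=z=0$ and all gate variables zero. Its slack variables do not depend on the coefficient $t\in[0,1]$, and it belongs to every $\mathcal S_t$. Hence $\mathcal S$ is connected by Lemma 1.

If the formula is unsatisfiable, then $\theta\ge\gamma$ on $[0,1]^N$ for some $\gamma>0$. All sets $\mathcal S_t$ are non-empty, with $z=0$ on $\mathcal S_0$ and $z\ge\gamma$ on $\mathcal S_t$ for $t>0$. Hence $\mathcal S$ is disconnected. □

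### 4.2 Polynomial space

Before treating more uncertain entries, we give a general upper bound and the problem from which we will reduce.

**Lemma 6** *Connectedness of the optimal set of an arbitrary ILP can be decided in polynomial space.*

**Proof** The optimality conditions describe $\mathcal S$ by an existential formula with polynomially many variables and polynomials of degree at most two. We use two results of real algebraic geometry.

- One block of quantifiers can be eliminated in polynomial parallel time with singly exponentially many processors. The resulting formula has singly exponential size and degrees [15, Theorem 1.2].
- The components of a subset of $\mathbb R^n$ given by a Boolean combination of polynomial inequalities with degree sum $\Delta$ can be counted in parallel time $(n\log\Delta)^{O(1)}$ with $\Delta^{n^{O(1)}}$ processors [9, 10].

Their composition is a uniform arithmetic computation of polynomial depth. Its numbers have at most exponentially many bits, so it can be simulated by uniform Boolean circuits of polynomial depth. Such circuits can be evaluated in polynomial space [2]. □

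The next lemma uses the standard representation of formulas by series-parallel networks (compare [1]). We arrange the network so that no part of it is cut off from both terminals.

**Lemma 7** *Given a Boolean circuit for the adjacency relation of a spanning subgraph $G$ of the square grid on $\{0,\dots,2^N-1\}^2$, it is PSPACE-hard to decide whether $G$ is connected.*

**Proof** We reduce from the truth of quantified Boolean formulas [16]. For a closed prenex formula $\Phi$ with $l$ quantifiers, we construct a grid subgraph $G(\Phi)$ on $\{0,\dots,2^l\}\times\{0,\dots,2^l-1\}$ with three properties:

- its left and right columns are paths;
- every vertex is connected to one of these columns;
- the two columns are connected to each other if and only if $\Phi$ is true.

For $l=0$, there are two vertices, and we join them if $\Phi$ is true. For $l>0$, let $\Phi_0,\Phi_1$ arise by fixing the first variable, and write $\neg\Phi_0$ in prenex form. Place four smaller graphs according to the array

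$$\begin{pmatrix}\Phi_0&\Phi_0\\ \Phi_1&\neg\Phi_0\end{pmatrix}\ \text{ if the first quantifier is }\exists,\qquad
\begin{pmatrix}\Phi_0&\neg\Phi_0\\ \Phi_0&\Phi_1\end{pmatrix}\ \text{ if it is }\forall.$$

Horizontal neighbours share their boundary column. Add three vertical edges so that the left, middle and right columns become paths.

The middle column is connected to the left one if and only if a formula on the left of the array is true, and likewise for the right. Both arrays contain $\Phi_0$ and $\neg\Phi_0$, so at least one of these connections exists. Both exist exactly when $\Phi_0\vee\Phi_1$ holds in the first case, and when $\Phi_0\wedge\Phi_1$ holds in the second. This proves the three properties, so $G(\Phi)$ is connected if and only if $\Phi$ is true.

Extend the graph to the full grid with $N=l+1$. Join each new vertex to its lower neighbour if its second coordinate is at least $2^l$, and to its left neighbour otherwise. This preserves the number of components. Adjacency can be decided in polynomial time by descending through the $l$ levels, so a circuit for it can be constructed in polynomial time. □

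### 4.3 Two uncertain entries

The idea is to use two copies of $K$. A scenario with an optimum fixes a vertex in at least one copy, and a point at which both copies are at vertices represents an edge of a graph.

**Theorem 4** *Given a Boolean circuit for the adjacency relation of a graph $G$ on $\{0,1\}^N$, one can construct in polynomial time an ILP of type (I) whose optimal set has the same number of components as $G$. The program has two uncertain entries in $\mathbf A$, two in $\mathbf b$ and an exact objective. Testing connectedness is PSPACE-complete for such programs.*

**Proof** Put $M=3^{N+2}$. The variables are $p_1,p_2,q_1,q_2,z\in\mathbb R$ and $u^+,u^-\in\mathbb R^N$, and we write $h=2p_1-p_2$. For a sign $\sigma=\pm1$, define

$$\begin{aligned}
\delta_1^\sigma&=\alpha(h,u^\sigma)-\sigma q_1-M(1-p_1),\\
\delta_2^\sigma&=\sigma q_2+M(p_2-1)-\beta(h,u^\sigma),\\
\theta^\sigma&=\delta_1^\sigma+\delta_2^\sigma+\varphi(h,u^\sigma).
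\end{aligned}$$

Let $\zeta(h,u^+,u^-)$ be the circuit function of the relation "equal or adjacent in $G$". We maximize $z$ subject to

$$q_i-[-2M,2M]\,p_i=[-M,M]\qquad(i=1,2), \tag{3a}$$

$$h\ge\tfrac12,\qquad 0\le p_2-p_1\le 6p_2/M, \tag{3b}$$

$$u^\sigma\in hK,\qquad \delta^\sigma_1,\delta^\sigma_2\ge0,\qquad 0\le z\le\theta^\sigma\qquad(\sigma=\pm1), \tag{3c}$$

$$\zeta(h,u^+,u^-)\ge\tfrac16. \tag{3d}$$

Let $R$ be the convex polyhedron given by the exact constraints (3b)–(3d). On $R$ we have $p_2\ge p_1\ge h\ge\frac12$. Define the closed convex polyhedra

$$R^\sigma_\xi=\{x\in R:\ \delta_1^\sigma=\delta_2^\sigma=0,\ u^\sigma=hv^\xi\}.$$

*Step 1. Every optimal solution lies in some $R^\sigma_\xi$.*

In a given scenario, we have $q_i=a_ip_i+b_i$, and therefore

$$\begin{aligned}
\delta_1^\sigma&=\alpha(h,u^\sigma)-(\sigma a_1-M)p_1-(M+\sigma b_1),\\
\delta_2^\sigma&=(\sigma a_2+M)p_2-\beta(h,u^\sigma)-(M-\sigma b_2).
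\end{aligned}\tag{4}$$

Each expression is a linear form in $(p,u^+,u^-)$ minus a non-negative constant. Doubling $(p,u^+,u^-)$ and recomputing $q$ thus preserves feasibility and at least doubles $\theta^+$ and $\theta^-$. If both were positive, $z$ could then be increased. An optimal solution must have $\theta^\sigma=0$ for some $\sigma$, so it lies in some $R^\sigma_\xi$.

*Step 2. Every point $x\in R^\sigma_\xi$ is optimal for some scenario.*

Put $s=s_\xi$, $\gamma_1=sh/p_1\in(0,2]$ and $\gamma_2=s^2h/p_2\in(0,4]$. Choose the scenario

$$a_1=\sigma(\gamma_1+M),\qquad a_2=\sigma(\gamma_2-M),\qquad b_1=-\sigma M,\qquad b_2=\sigma M.$$

The point $x$ satisfies (3a), because $\delta_1^\sigma=\delta_2^\sigma=0$. Let $\tilde x$ be any feasible point of this scenario, and mark its quantities with a tilde. By (4),

$$\gamma_1\tilde p_1=\alpha(\tilde h,\tilde u^\sigma)-\tilde\delta^\sigma_1,\qquad \gamma_2\tilde p_2=\beta(\tilde h,\tilde u^\sigma)+\tilde\delta_2^\sigma.$$

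Substituting into $\tilde h=2\tilde p_1-\tilde p_2$ gives

$$\tilde h\,\ell(\tilde u^\sigma/\tilde h)+\frac{2\tilde\delta_1^\sigma}{\gamma_1}+\frac{\tilde\delta_2^\sigma}{\gamma_2}=0,\qquad\text{where }\ \ell=1-\frac{2\alpha}{\gamma_1}+\frac{\beta}{\gamma_2}. \tag{5}$$

Let $s'=sh/p_2$. Then $ss'=\gamma_2$ and $s+s'=2\gamma_2/\gamma_1$, so Lemma 4 yields

$$\ell(v^\eta)=(s_\eta-s)(s_\eta-s')/\gamma_2\qquad\text{for all }\eta\in\{0,1\}^N.$$

By (3b), we have

$$0\le s-s'=2s(p_2-p_1)/p_2\le 24/M<3^{1-N}.$$

No value $s_\eta$ with $\eta\neq\xi$ can therefore lie in $[s',s]$. Hence $\ell$ is non-negative on $K$ and vanishes only at $v^\xi$. All three terms in (5) must be zero, so $\tilde\theta^\sigma=0$ and $\tilde z=0$. Every feasible point of the scenario is optimal, including $x$.

*Step 3. The intersections.*

We have shown that $\mathcal S=\bigcup_{\sigma,\xi}R^\sigma_\xi$. Since $h>0$, the sets with the same sign and different indices are disjoint. By (3d), $R^+_\xi$ can meet $R^-_\eta$ only if $\xi$ and $\eta$ are equal or adjacent.

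Conversely, let $\xi$ and $\eta$ be equal or adjacent. With $s=s_\xi$ and $r=s_\eta$, put

$$h=\frac{M}{M+s+r+\frac12(s^2+r^2)},\qquad p_1=1-\frac{h(s+r)}{2M},\qquad p_2=1+\frac{h(s^2+r^2)}{2M},$$

$$q_1=\tfrac12h(s-r),\qquad q_2=\tfrac12h(s^2-r^2),\qquad u^+=hv^\xi,\qquad u^-=hv^\eta,\qquad z=0.$$

Then $2p_1-p_2=h\in[\frac12,1]$ and $0\le p_2-p_1\le6/M\le 6p_2/M$. All four values $\delta_i^\sigma$ vanish, and $\zeta\ge h/3\ge\frac16$. This point lies in $R^+_\xi\cap R^-_\eta$.

The closed sets $R^+_\xi\cup R^-_\xi$ are thus non-empty and connected, and two distinct ones meet if and only if their indices are adjacent. So $\mathcal S$ and $G$ have the same number of components. Adding gate and slack variables to (3b)–(3d) and splitting $q_1,q_2$ gives a program of type (I), and this preserves the number by Sect. 2. The last assertion follows from Lemmas 6 and 7. □

### 4.4 Three uncertain coefficients

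The previous construction uses equations with uncertain right-hand sides. Neither is needed once a third matrix entry may vary.

**Theorem 5** *For each type, testing connectedness of $\mathcal S$ is PSPACE-complete, even if $b$ and $c$ are exact and $\mathbf A$ has only three uncertain entries, all in one column.*

**Proof** Let $G$ be as in Lemma 7. Identify the grid points with the vertices of $K^2$ by means of their positions on $\Gamma$. Each edge of $G$ then becomes an edge of $K^2$ contained in $\Gamma^2$.

Number the slack pairs of $K^2$ by $i=1,\dots,2N$, and put $\varphi_i=\min(w_i,\bar w_i)$. An edge of $K^2$ in direction $i$ is determined by the other $2N-1$ bits. Let $\zeta_i$ be the circuit function of these bits that accepts if and only if this edge does not belong to $G$. It can be constructed in polynomial time from the recursion for the positions and the circuit for $G$. Define

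$$\theta=\sum_{i<j}\min(\varphi_i,\varphi_j)+\sum_i\min(\varphi_i,\zeta_i).$$

This function vanishes at all vertices of $K^2$. It is positive on the relative interior of every face of dimension at least two. On the relative interior of an edge in direction $i$, it equals $\min(\varphi_i,\zeta_i)$, which is zero if and only if the edge belongs to $G$.

The zero set of $\theta$ is therefore a copy of $G$ inside $\Gamma^2$. Lemma 5 with $d=2$ gives the required program, and Lemma 6 gives membership in PSPACE. □

## 5 Conclusion

We have examined how connectedness of the optimal set is lost as uncertainty enters the coefficient matrix. One uncertain entry produces at most 4, 5 or 3 components, depending on the type of constraints, while two entries can produce exponentially many. For programs of type (I), the classification by the number of uncertain matrix entries is complete: connectedness always holds for none, and testing it is NP-complete for one and PSPACE-complete for two or more. In particular, unless NP = PSPACE, neither connectedness nor disconnectedness has short, efficiently checkable certificates in the last case.

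For types (II) and (III), PSPACE-completeness is proved from three entries on, and the exact complexity for two entries remains open. Our PSPACE-hardness constructions also rely on scenarios that have no optimal solution. It would be interesting to know the complexity for a fixed number of uncertain entries when every scenario has an optimum.

## References

1. Allender, E., Barrington, D.A.M., Chakraborty, T., Datta, S., Roy, S.: Planar and grid graph reachability problems. Theory Comput. Syst. **45**(4), 675–723 (2009)
2. Borodin, A.: On relating time and space to size and depth. SIAM J. Comput. **6**(4), 733–744 (1977)
3. Boveroux, L., Carvalho, M., Lodi, A., Louveaux, Q.: On the complexity of linear programs with parametric constraint matrices. arXiv:2610.20422 (2026)
4. Bürgisser, P., Cucker, F., de Naurois, P.J.: The complexity of semilinear problems in succinct representation. Comput. Complex. **15**(3), 197–235 (2006)
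5. Garajová, E., Hladík, M.: Checking weak optimality and strong boundedness in interval linear programming. Soft Comput. **23**(9), 2937–2945 (2019)
6. Garajová, E., Hladík, M.: On the optimal solution set in interval linear programming. Comput. Optim. Appl. **72**(1), 269–292 (2019)
7. Garajová, E., Hladík, M., Rada, M.: Interval linear programming under transformations: optimal solutions and optimal value range. Cent. Eur. J. Oper. Res. **27**(3), 601–614 (2019)
8. Gärtner, B., Helbling, C., Ota, Y., Takahashi, T.: Large shadows from sparse inequalities. arXiv:1308.2495 (2013)
9. Heintz, J., Krick, T., Roy, M.-F., Solernó, P.: Geometric problems solvable in single exponential time. In: AAECC-8, Lecture Notes in Computer Science, vol. 508, pp. 11–23. Springer, Berlin (1991)
10. Heintz, J., Roy, M.-F., Solernó, P.: Description of the connected components of a semialgebraic set in single exponential time. Discrete Comput. Geom. **11**, 121–140 (1994)
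11. Istace, B., Derval, G., Miftari, B., Louveaux, Q.: Analyzing changes in optimal variables in linear programming with uncertain parameters. arXiv:2606.18830 (2026)
12. Klee, V., Minty, G.J.: How good is the simplex algorithm? In: Shisha, O. (ed.) Inequalities III, pp. 159–175. Academic Press, New York (1972)
13. Pardalos, P.M., Vavasis, S.A.: Quadratic programming with one negative eigenvalue is NP-hard. J. Glob. Optim. **1**(1), 15–22 (1991)
14. Rada, M., Hladík, M., Garajová, E.: Testing weak optimality of a given solution in interval linear programming revisited: NP-hardness proof, algorithm and some polynomially-solvable cases. Optim. Lett. **13**(4), 875–890 (2019)
15. Renegar, J.: On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. J. Symb. Comput. **13**(3), 255–352 (1992)
16. Stockmeyer, L.J., Meyer, A.R.: Word problems requiring exponential time. In: Proceedings of the 5th ACM Symposium on Theory of Computing, pp. 1–9 (1973)
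17. Sugishita, N., Carvalho, M.: Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126 (2025)
18. Wets, R.J.B.: On the continuity of the value of a linear program and of related polyhedral-valued multifunctions. Math. Program. Study **24**, 14–29 (1985)
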